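\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\soft}{\mathrm{S}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\rstar}{r_{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{The exact convergence region of the proximal gradient method\\
with integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I-ISTA is a proximal gradient method whose thresholds are driven by an integral
controller in order to remove the bias of $\ell_1$ regularization. Its existing
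convergence guarantee requires a strongly convex cost with condition number below
$3+2\sqrt2$. We show that two explicit inequalities on the parameters are necessary
and sufficient for I-ISTA to minimize every smooth convex cost that has a minimizer.
Under these inequalities, the iterates converge linearly on every least-squares
problem, including underdetermined ones. For $\mu$-strongly convex, $\beta$-smooth
costs, we find the exact worst-case rate in a range that includes all stepsizes up
to $2/(\mu+\beta)$. Finally, we prove that the limit can differ from the sparse
solution, and we bound the difference by an exponential whose form is sharp.
\end{abstract}

\section{Introduction}\label{sec:IN}
Sparse models are used in learning, identification and signal processing because
they are cheap to evaluate and can be estimated from few measurements. The usual way
to obtain one is to add an $\ell_1$ penalty to a smooth cost $f$ \cite{tib96} and to
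run the iterative shrinkage-thresholding algorithm (ISTA, \cite{dau04}). The penalty
also shrinks the relevant coefficients, so the result does not minimize $f$.

Cerone, Fosson, Re and Regruto \cite{cer25} treat this bias as a regulation error.
Their algorithm, I-ISTA, updates the thresholds by a leaky integrator fed with
$\nabla f$. Their main result \cite[Proposition 1]{cer25} is a sufficient condition
for convergence, which can hold only if $f$ is strongly convex with condition number
below $3+2\sqrt2\approx5.83$. They observe convergence well beyond this range, and
leave the non-strongly convex case open.

This paper makes three contributions. First, we determine exactly the parameters for
which I-ISTA minimizes all smooth convex costs (Theorem~\ref{th:region}). Second, we
compute the exact worst-case linear rate for strongly convex costs
(Theorem~\ref{th:rate}). Third, for underdetermined linear systems, we bound the
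distance between the limit and the sparse solution from above
(Theorem~\ref{th:sparse}) and from below (Proposition~\ref{pr:lower}).

Sec.~\ref{sec:PS} formulates the problem and reviews earlier work.
Sec.~\ref{sec:PA} sets up the tools, and Sec.~\ref{sec:CA} contains the convergence
results. Sec.~\ref{sec:SR} deals with sparse recovery, and Sec.~\ref{sec:C} lists
what remains open.

\section{Problem Statement}\label{sec:PS}
Let $f:\R^n\to\R$ be convex and $\beta$-smooth, i.e., with $\beta$-Lipschitz
gradient. Given a stepsize $\tau>0$, a leakage $\alpha\in(0,1)$ and a gain
$\kappa\in\R$ (called $k_i$ in \cite{cer25}), I-ISTA is the recursion
\begin{equation}\label{IISTA}
\begin{aligned}
x(k+1)&=\soft_{\tau\lambda(k)}\big(x(k)-\tau\nabla f(x(k))\big),\\
\lambda(k+1)&=(1-\alpha)\lambda(k)+\kappa\nabla f(x(k)).
\end{aligned}
\end{equation}
The operator $\soft$ acts componentwise: $\soft_t(v)=v-t\sign(v)$ if $|v|>t$, and
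$\soft_t(v)=0$ otherwise, with $\sign(0)=0$.

The update does not preserve $\lambda\ge0$, so we use this formula for all real $t$.
For $t<0$, the map $\soft_t$ is discontinuous. The proof in \cite{cer25} relies on
the non-expansiveness of $\soft_t$, which needs $t\geq 0$. Our analysis covers both
signs.

\begin{problem}
Find all $(\tau,\alpha,\kappa)$ such that $f(x(k))\to\min f$ for every convex
$\beta$-smooth $f$ with a minimizer and every initial condition. Determine the speed
of convergence, and whether the limit is the sparse minimizer.
\end{problem}

\subsection{Related literature}
Control of the regularization parameter is among the directions discussed in the
survey \cite{bal26}. To our knowledge, the only convergence result for \eqref{IISTA}
is \cite[Proposition 1]{cer25}. It assumes $\mu$-strong convexity and
\begin{equation}\label{old}
\max\{q^2+\kappa^2\beta^2,\ \tau^2+(1-\alpha)^2\}<\tfrac12,
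\qquad q:=\max\{|1-\tau\mu|,|1-\tau\beta|\}.
\end{equation}

The closest general results concern gradient descent with errors of norm at most
$\delta\|\nabla f(x(k))\|$. Its exact rate on strongly convex functions is
$\max\{1-(1-\delta)\tau\mu,(1+\delta)\tau\beta-1\}$; see \cite{dek20} and
\cite[Proposition 1.5]{gan20}. The convex case is studied in \cite{ver25}. These
results do not apply to I-ISTA, whose perturbation has memory and can be nonzero
where the gradient vanishes.

We follow the frequency-domain approach of \cite{les16,gan20}, with Zames--Falb
multipliers \cite{zam68} and their exponentially weighted version \cite{boc15}. The
idea of identifying the multiplier at the stability margin is emphasized in
\cite{gan20}. What is specific to this paper is a multiplier whose pole is that of
the controller, and the proof that it loses nothing.

Sparse recovery with geometrically decreasing thresholds is studied in
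\cite{dah12,xia13,jia17}; such a schedule corresponds to $\kappa=0$. We borrow from
these works the idea of keeping the error proportional to the current threshold.

\section{Proposed approach}\label{sec:PA}
We view I-ISTA as gradient descent perturbed by a signal dominated by the filtered
gradient. Set
\[
\rho=1-\alpha,\quad L=\tau\beta,\quad F=\tau(f-\min f),\quad
x_k=x(k),\quad g_k=\nabla F(x_k),\quad \Lambda_k=\tau\lambda(k).
\]
Then \eqref{IISTA} becomes
\begin{equation}\label{sys}
x_{k+1}=x_k-g_k-e_k,\qquad \Lambda_{k+1}=\rho\Lambda_k+\kappa g_k,\qquad
e_{k,j}=s_{k,j}\Lambda_{k,j},
\end{equation}
where, whatever the sign of $\Lambda_{k,j}$,
\begin{equation}\label{signs}
s_{k,j}\in[-1,1],\qquad s_{k,j}=\sign(x_{k+1,j})\ \text{ if } x_{k+1,j}\ne0 .
\end{equation}
In particular $\|e_k\|\le\|\Lambda_k\|$, where $\|\cdot\|$ is the Euclidean norm.

We use two standard tools. The first is Parseval's identity. For $r\in(\rho,1]$ and
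sequences indexed by $\Z$, let
$\langle u,v\rangle_r=\sum_k r^{-2k}\langle u_k,v_k\rangle$, with norm $|u|_r$. This
is the $L^2$ inner product of the transforms $\sum_k u_kz^{-k}$ on the circle
$|z|=r$. The causal filter
\[
(Hu)_k=\sum_{j\ge1}\rho^{j-1}u_{k-j}
\]
acts on transforms as multiplication by $1/(z-\rho)$.

The second tool concerns a convex $b$-smooth function $\Phi$ with minimum value $0$
and gradient $p$. By \cite[Theorem 2.1.5]{nes04},
$\Phi(x')\ge\Phi(x)+\langle p(x),x'-x\rangle+\frac1{2b}\|p(x')-p(x)\|^2$.
With $w(x)=bx-p(x)$ and $\varphi=b\Phi-\frac12\|p\|^2$, this reads
\begin{equation}\label{interp}
\varphi(x)-\varphi(x')\le\langle p(x),w(x)-w(x')\rangle .
\end{equation}
Choosing $x$ to be a minimizer shows that $\varphi\ge0$.

The worst cases come from scalar quadratics, which extend to any $n$ as separable
sums. Let $F(x)=\frac c2(x-\xi)^2$ with $c>0$, where $\xi=\pm1$ satisfies
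$\kappa\xi=-|\kappa|$. Put $u_k=\xi x_k-1$ and $v_k=-\Lambda_k$. A solution of
\begin{equation}\label{lin}
\begin{pmatrix}u_{k+1}\\v_{k+1}\end{pmatrix}=
\begin{pmatrix}1-c&1\\c|\kappa|&\rho\end{pmatrix}
\begin{pmatrix}u_k\\v_k\end{pmatrix}
\end{equation}
is an I-ISTA trajectory provided that $1+(1-c)u_k>0$ and $1+u_{k+1}>0$ for all $k$.
Every eigenvector of this matrix has $u\neq0$. The characteristic polynomial
\[
\chi_c(t)=(t-1+c)(t-\rho)-c|\kappa|
\]
satisfies $\chi_c(\rho)\le0$, so its roots are real, and the spectral radius is
\begin{equation}\label{radius}
\varrho(c)=\tfrac12\Big(|2-\alpha-c|+\sqrt{(\alpha-c)^2+4c|\kappa|}\Big)\ge\rho .
\end{equation}
The inequalities $\chi_L(1)>0$ and $\chi_L(-1)>0$ are equivalent to
\begin{equation}\label{region}
\boxed{\ |\kappa|<\alpha,\qquad \tau\beta\Big(1+\frac{|\kappa|}{2-\alpha}\Big)<2.\ }
\end{equation}
We will show that this local, scalar test governs the global behavior on all smooth
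convex functions.

\section{Convergence analysis}\label{sec:CA}
\subsection{Convex case: the exact region}
\begin{assumption}\label{ass:cvx}
$f$ is convex, $\beta$-smooth, and attains its minimum.
\end{assumption}

Let $\eps_k=(\|g_k\|^2+\|\Lambda_k\|^2)^{1/2}$ and $W_k=F(x_k)+\|\Lambda_k\|^2$.
Note that $\|x_{k+1}-x_k\|\le\sqrt2\,\eps_k$. In this subsection, $C$ denotes
constants that depend only on $L,\alpha,\kappa$. The first lemma replaces the descent
property, which I-ISTA lacks.

\begin{lemma}\label{lem:energy}
Under Assumption \ref{ass:cvx} and \eqref{region}, for every $K\ge0$,
\[
\sup_{k\ge K}W_k+\sum_{k\ge K}\eps_k^2\le CW_K .
\]
\end{lemma}
\begin{proof}
By time invariance, take $K=0$. Use \eqref{interp} with $\Phi=F$ and $b=L$, and write
$w_k=w(x_k)$, $\varphi_k=\varphi(x_k)$. Define the averages
\[
\bar w_{k+1}=\rho\bar w_k+\alpha w_k,\qquad
\bar\varphi_{k+1}=\rho\bar\varphi_k+\alpha\varphi_k,\qquad
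(\bar w_0,\bar\varphi_0)=(w_0,\varphi_0),
\]
and $u_k=w_k-\bar w_k$. Averaging \eqref{interp} over $x'$ gives
$\bar\varphi_{k+1}-\bar\varphi_k=\alpha(\varphi_k-\bar\varphi_k)
\le\alpha\langle g_k,u_k\rangle$. As $\bar\varphi_{N+1}\ge0$,
\begin{equation}\label{zf1}
\sum_{k=0}^N\langle g_k,u_k\rangle\ge-LF(x_0)/\alpha\qquad\text{for every }N .
\end{equation}
Moreover, $u_0=0$ and $u_{k+1}=\rho u_k+w_{k+1}-w_k$, so \eqref{sys} yields
\[
u_{k+1}+g_{k+1}=\rho(u_k+g_k)-(L-\alpha)g_k-Le_k .
\]
Fix $N$, and let $g,e$ denote the sequences restricted to $\{0,\dots,N\}$ and
extended by zero. Then
\begin{equation}\label{uk}
u_k=\rho^kg_0-\big(g+(L-\alpha)Hg+LHe\big)_k,\qquad 0\le k\le N .
\end{equation}

The operator $I+(L-\alpha)H$ has symbol $(z-1+L)(\bar z-\rho)/|z-\rho|^2$. On
$|z|=1$, the real part of the numerator is affine in $\re z$. Its minimum is thus
attained at $z=\pm1$ and equals
\[
c_0=\min\{L\alpha,\ (2-L)(2-\alpha)\}.
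\]
Condition \eqref{region} says precisely that $c_0>L|\kappa|$. Parseval's identity
gives
\[
\langle g,g+(L-\alpha)Hg\rangle_1\ge c_0|Hg|_1^2,\qquad
|\langle g,He\rangle_1|\le|Hg|_1|e|_1,\qquad |g|_1\le2|Hg|_1 .
\]
Since $\Lambda_k=\rho^k\Lambda_0+\kappa(Hg)_k$ for $0\le k\le N$, we also have
\begin{equation}\label{lam}
|e|_1\le\Big(\sum_{k=0}^N\|\Lambda_k\|^2\Big)^{1/2}
\le C\|\Lambda_0\|+|\kappa|\,|Hg|_1 .
\end{equation}
Substituting \eqref{uk} into \eqref{zf1}, we obtain
\[
(c_0-L|\kappa|)\,|Hg|_1^2\le CF(x_0)+C(\|g_0\|+\|\Lambda_0\|)\,|Hg|_1 .
\]
As $\|g_0\|^2\le2LF(x_0)$, it follows that $|Hg|_1^2\le CW_0$ uniformly in $N$.
Together with \eqref{lam}, this bounds $\sum_k\eps_k^2$. Smoothness gives
$F(x_{k+1})\le F(x_k)+C\eps_k^2$, which bounds $\sup_kW_k$.
\end{proof}

To control the iterates, we use \eqref{signs}. Let $\delta=\kappa/\alpha\in(-1,1)$.
When $\Lambda\approx\delta g$, coordinate $j$ moves with velocity
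$-(1+\delta\sign x_j)g_j$, as in mirror descent \cite{bec03} with a piecewise
quadratic potential. This suggests the following Bregman-type function, for $k\ge1$
and $\xi\in\R^n$:
\[
V_k(\xi)=\sum_{j=1}^n\frac{(\zeta_{k,j}-\xi_j)^2-\xi_j^2}{2(1+\delta s_{k-1,j})},
\qquad \zeta_{k,j}=x_{k,j}-\frac{s_{k-1,j}\Lambda_{k,j}}{\alpha}.
\]

\begin{lemma}\label{lem:breg}
Let Assumption \ref{ass:cvx} hold, $|\kappa|<\alpha$, and
$J_k=\{j:x_{k,j}x_{k+1,j}\le0\}$. For every minimizer $\xi$ and every $k\ge1$,
\[
V_{k+1}(\xi)\le V_k(\xi)-F(x_k)+C\eps_k^2+C\eps_k\|\xi_{J_k}\| .
\]
\end{lemma}
\begin{proof}
Fix a coordinate and drop its index. Let $\zeta(x,\Lambda,s)=x-s\Lambda/\alpha$ and
$v=\zeta(\zeta-2\xi)/(2+2\delta s)$. By \eqref{sys},
$\zeta(x_{k+1},\Lambda_{k+1},s_k)=\zeta(x_k,\Lambda_k,s_k)-(1+\delta s_k)g_k$. Hence
\[
v(x_{k+1},\Lambda_{k+1},s_k)-v(x_k,\Lambda_k,s_k)
=-g_k(x_k-\xi)+\frac{s_k\Lambda_kg_k}{\alpha}+\frac{1+\delta s_k}2g_k^2 .
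\]
It remains to compare $v(x_k,\Lambda_k,s_k)$ with $v(x_k,\Lambda_k,s_{k-1})$. Outside
$J_k$ they coincide, by \eqref{signs}. In $J_k$ we have
$|x_k|\le|x_{k+1}-x_k|\le\eta:=|g_k|+|\Lambda_k|$, so both values have modulus at
most $C\eta(\eta+|\xi|)$. Now sum over the coordinates, and use the Cauchy--Schwarz
inequality and $\langle g_k,x_k-\xi\rangle\ge F(x_k)$.
\end{proof}

\begin{theorem}\label{th:region}
Let Assumption \ref{ass:cvx} and \eqref{region} hold. For every
$(x(0),\lambda(0))\in\R^{2n}$:
\begin{enumerate}
\item[(i)] The sequences $\lambda(k)$ and $\nabla f(x(k))$ are square summable, and
$f(x(k))-\min f=O(k^{-1}\log k)$.
\item[(ii)] Either $\|x(k)\|\to\infty$, or $x(k)$ converges to a minimizer and
$f(x(k))-\min f=o(1/k)$. The second alternative holds if $f(x)=h(Ax)$ for a matrix
$A$ and a continuous $h$ with bounded sublevel sets. In particular, it holds if the
set of minimizers is bounded.
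\item[(iii)] If $\|\nabla f\|^2\ge\gamma(f-\min f)$ for some $\gamma>0$, then $x(k)$
converges to a minimizer and $\lambda(k)$ to zero, both geometrically. This covers
$f(x)=\frac12\|Ax-y\|^2$ for all $A$ and $y$.
\end{enumerate}
Conversely, if \eqref{region} fails, there are a strongly convex $\beta$-smooth
quadratic $f$ and an initial condition with $\lambda(0)\ge0$ such that
$f(x(k))\not\to\min f$.
\end{theorem}
\begin{proof}
(i) Square summability is part of Lemma \ref{lem:energy}. Let
$\Sigma_N=\sum_{k=1}^NW_k$ and fix a minimizer $\xi$. Since
$V_k(\xi)\ge-C\|\xi\|^2$, Lemma \ref{lem:breg} gives
$\Sigma_N\le C'(1+\sum_{k=1}^N\eps_k)$, with $C'$ independent of $N$. By Lemma
\ref{lem:energy},
\[
\sum_{k=1}^Nk\eps_k^2=\sum_{l=1}^N\sum_{k=l}^N\eps_k^2\le C\Sigma_N,
\qquad\text{so}\qquad
\sum_{k=1}^N\eps_k\le\sqrt{C\Sigma_N(1+\log N)} .
\]
Thus $\Sigma_N=O(\log N)$. Finally, $NW_N\le C\Sigma_N$, again by Lemma
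\ref{lem:energy}.

(ii) It suffices to prove the second alternative when $f(x)=h(Ax)$, $h$ is
continuous, and $Ax_k$ has a bounded subsequence. Indeed, the dichotomy is the case
$A=I$, and $Ax_k$ is bounded by (i) if $h$ has bounded sublevel sets.

Choose $k_i\to\infty$ such that $Ax_{k_i}\to\bar u$ and each coordinate of $x_{k_i}$
converges in $[-\infty,\infty]$. By (i), $h(\bar u)=\min f$. Let $J$ be the set of
coordinates with limit $0$, and let $Tx=(Ax,x_J)$. The range of $T$ is closed, so it
contains $(\bar u,0)$. With $T^\dagger$ the pseudoinverse, set
\[
\xi^i=x_{k_i}-T^\dagger\big(Tx_{k_i}-(\bar u,0)\big).
\]
Then $\xi^i$ is a minimizer, $\xi^i_J=0$, and $\|x_{k_i}-\xi^i\|\to0$. Also, there is
$\eta>0$ such that $|\xi^i_j|\ge\eta$ for all $j\notin J$ and all large $i$.

Suppose that $\|x_k-\xi^i\|<\eta$ for $k_i\le k\le K$. For these $k$ and for
$j\notin J$, we have $s_{k-1,j}=\sign x_{k,j}=\sign\xi^i_j$. Therefore the terms
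$(\xi^i_j)^2/(2+2\delta s_{k-1,j})$ in $V_k(\xi^i)$ do not depend on $k$, and
$\xi^i_{J_k}=0$ for $k_i\le k<K$. Summing Lemma \ref{lem:breg}, and using
$\|\zeta_k-x_k\|\le\eps_k/\alpha$, we get
\begin{equation}\label{capture}
\|x_K-\xi^i\|^2+\sum_{k=k_i}^{K-1}F(x_k)
\le C\Big(\|x_{k_i}-\xi^i\|^2+\sum_{k\ge k_i}\eps_k^2\Big)=:\gamma_i^2 .
\end{equation}
Here $\gamma_i\to0$. For large $i$ we have
$\gamma_i+\sqrt2\sup_{k\ge k_i}\eps_k<\eta$, so $\|x_{K+1}-\xi^i\|<\eta$ as well. By
induction, \eqref{capture} holds for all $K\ge k_i$.

Hence $x_k$ is a Cauchy sequence, its limit is a minimizer, and $\sum_kW_k<\infty$.
Lemma \ref{lem:energy} then gives $kW_k\le C\sum_{k/2\le l\le k}W_l\to0$.

(iii) Let $E_K=\sum_{k\ge K}\eps_k^2$. Lemma \ref{lem:energy} and the hypothesis give
$E_K\le C''\eps_K^2=C''(E_K-E_{K+1})$, with $C''>1$ independent of the initial
condition. Thus
\begin{equation}\label{geom}
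\eps_k^2\le C''(1-1/C'')^k\eps_0^2 ,
\end{equation}
and the claim follows. For least squares, $\gamma$ is twice the smallest positive
eigenvalue of $A^\top A$.

For the converse we use \eqref{lin}. If $|\kappa|\ge\alpha$, take $c=\min\{L,1\}$ and
$(u_0,v_0)=(1,0)$. The solution stays nonnegative, so it is an I-ISTA trajectory, and
\[
\alpha u_{k+1}+v_{k+1}=\alpha u_k+v_k+c(|\kappa|-\alpha)u_k\ge\alpha u_k+v_k .
\]
Since $u_k\to0$ would force $v_k\to0$, we conclude that $u_k\not\to0$.

If the second inequality in \eqref{region} fails, take
$c=2(2-\alpha)/(2-\alpha+|\kappa|)\le L$. Then $\chi_c(-1)=0$, and a small
eigenvector for $-1$ with $v_0\le0$ generates an orbit of period two.
\end{proof}

\begin{remark}
Condition \eqref{old} implies \eqref{region}. Indeed, $\frac12-t^2\le(1-t)^2$ for all
$t$, so \eqref{old} gives $L|\kappa|<\alpha(1-q)\le\alpha\min\{L,2-L\}$. However,
\eqref{old} also forces $\beta/\mu<3+2\sqrt2$ and $\alpha>1-1/\sqrt2$. In contrast,
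for $\tau\le1/\beta$, condition \eqref{region} reduces to $|\kappa|<\alpha$. All the
experiments in \cite{cer25} use $\tau=1/\beta$, $\kappa=10^{-3}$ and
$\alpha\in\{0.02,0.05\}$. They violate \eqref{old} and are covered by Theorem
\ref{th:region}(iii).
\end{remark}

\subsection{Strongly convex case: the exact rate}
\begin{assumption}\label{ass:sc}
$f$ is $\mu$-strongly convex and $\beta$-smooth, with $0<\mu\le\beta$ and minimizer
$\xstar$.
\end{assumption}
Under this assumption, the map $x\mapsto x-\nabla F(x)$ is $q$-Lipschitz, with $q$ as
in \eqref{old}. We begin with the frequency inequality behind the rate.

\begin{lemma}\label{lem:fdi}
Let $\theta>0$, $\sigma:=\rho+\theta<r<1$ and $R:=r^2\ge\rho$. Define
\begin{equation}\label{ab}
a=\frac{(1-r)(r-\rho)}{r-\sigma},\qquad b=\frac{(1+r)(r+\rho)}{r+\sigma},\qquad
m=\frac{b-a}2,
\end{equation}
and assume $m>0$. For $|z|=r$, let $P_c=(z-1+c)(z-\rho)$ and
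$\psi=(z-R)(\bar z-\rho)$. Then, for all $p,w\in\mathbb C$,
\begin{equation}\label{fdi}
|P_bp+P_aw|^2-\theta^2|bp+aw|^2-\frac{4\theta m}r\re(\bar p\,\psi w)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The Hermitian form in \eqref{fdi} has diagonal entries $|P_b|^2-\theta^2b^2$ and
$|P_a|^2-\theta^2a^2$. Its off-diagonal entry is $Q-2\theta m\psi/r$, where
$Q=\overline{P_b}P_a-\theta^2ab$. We factor its determinant $\Delta$.

Let $t=\re z$, $Y=|z-\rho|^2=R+\rho^2-2\rho t$ and $d=1-(a+b)/2$. Then
\begin{align*}
\re Q&=Y\big(R+(1-a)(1-b)-2dt\big)-\theta^2ab, & \im Q&=2mY\im z,\\
2\rho\re\psi&=(R+\rho)Y-(R-\rho)(R-\rho^2), & \im\psi&=(R-\rho)\im z .
\end{align*}
The product of the diagonal entries equals $|Q|^2-\theta^2|aP_b-bP_a|^2$. Moreover,
$|aP_b-bP_a|^2=4m^2|z-1|^2Y$ and $|\psi|^2=R|z-1|^2Y$. It follows that
\[
\Delta=\frac{4\theta m}r\Big(2m(R-\rho)(R-t^2)Y+\Gamma(t)\Big),\qquad
\Gamma(t):=\re Q\,\re\psi-2\theta mr(R+1-2t)Y .
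\]
Here $\Gamma$ is a polynomial of degree at most three, whose coefficient of $t^3$ is
$-4\rho d(R+\rho)$.

By \eqref{ab}, $P_a(r)=\theta a$ and $P_b(-r)=\theta b$. Hence, at $z=\pm r$,
\[
Q=2\theta m(1\mp r)(r\mp\rho),\qquad \psi=r(1\mp r)(r\mp\rho),
\]
which gives $\Gamma(\pm r)=0$. Therefore
$\Gamma(t)=-2(R-t^2)\big(d(R+\rho)Y+\Gamma_0\big)$ for a constant $\Gamma_0$.
Evaluating this polynomial identity at $t=(R+\rho^2)/(2\rho)$, where $Y=0$, gives
$\Gamma_0=\omega(R-\rho)$ with $\omega=\theta^2ab\rho/(R-\rho^2)>0$. Thus
\[
\Delta=\frac{8\theta m}r(R-t^2)\,U,\qquad
U:=\big(m(R-\rho)-d(R+\rho)\big)Y-\omega(R-\rho).
\]

We claim that $U>0$ for $|t|\le r$. From \eqref{ab},
\[
m=\frac{r\big(R-\rho^2-\theta(1+\rho)\big)}{R-\sigma^2},\qquad
d=\frac{\theta(R-\sigma)}{R-\sigma^2},\qquad
\omega=\frac{\theta^2\rho(1-R)}{R-\sigma^2}.
\]
These formulas give $d(R-\rho^2)=\theta m(R-\rho)/r-\omega$, and so
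\[
(R-\rho^2)\,U=\frac mr(R-\rho)\big[r(R-\rho^2)-\theta(R+\rho)\big]Y
+2\rho\omega\re\psi .
\]
The bracket is positive, because $m>0$ means $R-\rho^2>\theta(1+\rho)$, and
$r(1+\rho)-(R+\rho)=(1-r)(r-\rho)>0$. Also $\re\psi>0$, since it is affine in $t$
and positive at $t=\pm r$. This proves the claim.

Hence $\Delta>0$ on both open half circles, and the diagonal entries do not vanish
there. The first diagonal entry is positive at $z=r$, since
$P_b(r)-\theta b=2m(r-\sigma)>0$. So the form is positive definite for $z\ne\pm r$,
and \eqref{fdi} follows by continuity.
\end{proof}

The next lemma bounds the gain from an arbitrary perturbation of gradient descent to
the filtered gradient.

\begin{lemma}\label{lem:gain}
Let Assumption \ref{ass:sc} hold. Let $r\in(\rho,1)$ and $\theta>0$ satisfy
\begin{equation}\label{margin}
(r-1+c)(r-\rho)>\theta c,\qquad (r+1-c)(r+\rho)>\theta c
\qquad\text{for }c\in\{\tau\mu,\tau\beta\}.
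\end{equation}
Suppose that $r^2\ge\rho$ or $\tau\le2/(\mu+\beta)$. Let $(e_k)_{k\in\Z}$ be any
finitely supported sequence. Let $x_{k+1}=x_k-g_k-e_k$ with $g_k=\nabla F(x_k)$, and
$x_k=\xstar$ for all sufficiently negative $k$. Then $\theta|Hg|_r\le|e|_r$.
\end{lemma}
\begin{proof}
Translate so that $\xstar=0$. By \eqref{margin}, $q<r$. Since
$\|x_{k+1}\|\le q\|x_k\|+\|e_k\|$, all the weighted sums below are finite, and
$|x|_r\le|e|_r/(r-q)$. We use the same letters for sequences and their transforms, so
that $g=-e-(z-1)x$.

\emph{Case $r^2<\rho$.} Here $\tau\le2/(\mu+\beta)$, so $q=1-\tau\mu$. On $|z|=r$,
the function $|z-1|^2/|z-\rho|^2$ is a ratio of affine functions of $\re z$, so it is
largest at $r$ or at $-r$. It is largest at $r$, because
$(1-r)(r+\rho)-(1+r)(r-\rho)=2(\rho-r^2)>0$. Therefore
\[
|Hg|_r\le\frac{|e|_r+(1-r)|x|_r}{r-\rho}
\le\frac{\tau\mu\,|e|_r}{(r-\rho)(r-1+\tau\mu)}\le\frac{|e|_r}\theta .
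\]

\emph{Case $R=r^2\ge\rho$.} By \eqref{margin}, $r>\rho+\theta$ and
$a<\tau\mu\le\tau\beta<b$, with $a,b$ as in \eqref{ab}. Thus
$\Phi=F-\frac a2\|\cdot\|^2$ is convex and $(b-a)$-smooth, with minimum $\Phi(0)=0$.
The quantities in \eqref{interp} are then $p_k=g_k-ax_k$, $w_k=bx_k-g_k$ and
$\varphi_k=\varphi(x_k)\ge0$.

The weights $\pi_j=(R-\rho)\rho^{j-1}\ge0$, $j\ge1$, satisfy $\sum_j\pi_j\le1$ and
$\sum_j\pi_jR^{-j}\le1$. Apply \eqref{interp} at $x=x_k$, taking $x'=x_{k-j}$ with
weight $\pi_j$ and $x'=0$ with the remaining weight:
\[
\Big\langle p_k,\,w_k-\sum_j\pi_jw_{k-j}\Big\rangle
\ge\varphi_k-\sum_j\pi_j\varphi_{k-j}.
\]
Multiplying by $R^{-k}$ and summing over $k$ gives
$\langle p,w-(R-\rho)Hw\rangle_r\ge0$.

The symbol of $I-(R-\rho)H$ is $\psi/|z-\rho|^2$. Furthermore,
\[
bp+aw=2mg,\qquad P_bp+P_aw=-2m(z-\rho)e .
\]
Apply \eqref{fdi} to each coordinate, divide by $|z-\rho|^2$, and integrate over the
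circle. We obtain
\[
4m^2\big(|e|_r^2-\theta^2|Hg|_r^2\big)
\ge\frac{4\theta m}r\langle p,w-(R-\rho)Hw\rangle_r\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:rate}
Let Assumption \ref{ass:sc} and \eqref{region} hold, and let
$\rstar=\max\{\varrho(\tau\mu),\varrho(\tau\beta)\}$, with $\varrho$ as in
\eqref{radius}. Then $\rstar<1$. If $\tau\le2/(\mu+\beta)$ or $\rstar^2\ge1-\alpha$,
then for every $r\in(\rstar,1)$,
\begin{equation}\label{rate}
\|x(k)-\xstar\|+\|\lambda(k)\|\le C_r\,r^k\big(\|x(0)-\xstar\|+\|\lambda(0)\|\big),
\end{equation}
where $C_r$ depends only on $r,\mu,\beta,\tau,\alpha,\kappa$. In the remaining case,
\eqref{rate} holds with $r=\sqrt{1-\alpha}$. In all cases, there is a quadratic $f$
satisfying Assumption \ref{ass:sc} for which \eqref{rate} fails for every $r<\rstar$.
\end{theorem}
\begin{proof}
For $0<c\le L$, condition \eqref{region} gives $\chi_c(\pm1)>0\ge\chi_c(\rho)$.
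Hence $\rstar<1$.

Take $r$ as in either upper bound. Then $r>\rstar\ge\rho$, so $\chi_c(\pm r)>0$ for
$c\in\{\tau\mu,\tau\beta\}$. Thus \eqref{margin} holds for some $\theta>|\kappa|$,
and Lemma \ref{lem:gain} applies.

Use as input $e_{-1}=\xstar-x_0$, followed by the values $e_0,\dots,e_N$ generated
by I-ISTA, and zero at all other times. The resulting trajectory has $g_k=0$ for
$k<0$, and it agrees with I-ISTA for $0\le k\le N$. In this range,
$\Lambda_k=\rho^k\Lambda_0+\kappa(Hg)_k$. Hence
$X_N=(\sum_{k=0}^Nr^{-2k}\|\Lambda_k\|^2)^{1/2}$ satisfies
\[
X_N\le\frac{\|\Lambda_0\|}{\sqrt{1-\rho^2/r^2}}
+\frac{|\kappa|}\theta\big(\|x_0-\xstar\|+X_N\big).
\]
As $|\kappa|<\theta$, this bounds $X_N$ uniformly in $N$ and proves the estimate for
$\lambda$. The estimate for $x$ follows from
$\|x_{k+1}-\xstar\|\le q\|x_k-\xstar\|+\|\Lambda_k\|$ and $q<r$.

For the last claim, choose $c\in\{\tau\mu,\tau\beta\}$ with $\varrho(c)=\rstar$, and
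start \eqref{lin} at a small dominant eigenvector. Then $|u_k|=\rstar^k|u_0|$ with
$u_0\ne0$.
\end{proof}

\begin{remark}
If $\kappa\ne0$, then $\chi_c(1-c)<0$, so $\rstar>q$. Thus the worst-case rate of
I-ISTA is strictly slower than that of gradient descent with the same stepsize. The
speed-up observed in \cite{cer25} cannot follow from Assumption \ref{ass:sc} alone.
\end{remark}

\section{Sparse recovery results}\label{sec:SR}
We now study analytically the setting simulated in \cite{cer25}. Let
$f(x)=\frac12\|Ax-y\|^2$ with $A\ne0$, $y=A\xtrue$ and $\tau\le\|A\|^{-2}$. Let
$|\kappa|<\alpha$ and $\lambda(0)=\ell\mathbf 1$ with $\ell>0$. By Theorem
\ref{th:region}(iii), $x(k)$ converges to a solution $x^\infty$ of $Ax=y$. We compare
it with $\xtrue$ under the usual condition for $\ell_1$ recovery.

\begin{assumption}\label{ass:bp}
$\xtrue$ is the unique minimizer of $\|x\|_1$ subject to $Ax=y$.
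\end{assumption}
Throughout this section, $\nu_k=\tau\ell\rho^k$.

\subsection{Upper bound on the error}
\begin{theorem}\label{th:sparse}
Let Assumption \ref{ass:bp} hold and $M>0$. There are $c\in(0,1)$ and $C>0$,
depending only on $A,\xtrue,\tau,M$, such that the conditions
$\|x(0)-\xtrue\|\le M\ell$, $\alpha\le c$ and $0<|\kappa|\le c\alpha$ imply
\[
\|x^\infty-\xtrue\|\le C\,\frac\ell\alpha\exp\Big(-c\,\frac\alpha{|\kappa|}\Big).
\]
\end{theorem}
\begin{proof}
The directional derivative of $\|\cdot\|_1$ at $\xtrue$ is continuous and positively
homogeneous in the direction $v$. It is positive on $\ker A\setminus\{0\}$, by
Assumption \ref{ass:bp} and piecewise linearity. By compactness, adding a large
multiple of $\|Av\|$ makes it positive on the whole unit sphere. So there are
$\gamma\in(0,1]$ and $D>0$ such that
\begin{equation}\label{sharp}
\|x\|_1-\|\xtrue\|_1\ge2\gamma\|x-\xtrue\|-D\sqrt{F(x)}\qquad\text{for all }x.
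\end{equation}

Write $d_k=\|x_k-\xtrue\|$ and $\Lambda_k=\nu_k\mathbf1+\eta_k$, where
$\eta_k=\kappa\sum_{l=0}^{k-1}\rho^{k-1-l}g_l$. Suppose that
$\|\eta_k\|\le\gamma\nu_k$. Then $\Lambda_k\ge0$, and step $k$ is a proximal gradient
step of size one for the $1$-smooth function $F$. The standard inequality for such a
step \cite[Lemma 2.3]{bec09} gives
\[
\tfrac12d_{k+1}^2+F(x_{k+1})
+\sum_j\Lambda_{k,j}\big(|x_{k+1,j}|-|\xtrue_j|\big)\le\tfrac12d_k^2 .
\]
By \eqref{sharp} and $F-D\nu_k\sqrt F\ge-D^2\nu_k^2/4$, it follows that
\begin{equation}\label{track}
d_{k+1}^2+2\gamma\nu_kd_{k+1}\le d_k^2+\tfrac12D^2\nu_k^2 .
\end{equation}

Let $B=\max\{M/\tau,D^2/\gamma\}$, $\alpha\le\min\{1/2,\gamma/(4B)\}$ and
$K=\lfloor\gamma/(2B|\kappa|)\rfloor$. We show by induction that $d_k\le B\nu_k$ and
$\|\eta_k\|\le\gamma\nu_k$ for $k\le K$. We have $d_0\le B\nu_0$. If
$d_l\le B\nu_l$ for all $l\le k$, where $k\le K$, then $\|g_l\|\le d_l$ gives
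\[
\|\eta_k\|\le2|\kappa|Bk\nu_k\le\gamma\nu_k .
\]
So \eqref{track} applies. Our choices ensure that
$\rho^2B^2+2\gamma\rho B\ge B^2+D^2/2$, and hence
$d_{k+1}\le\rho B\nu_k=B\nu_{k+1}$. This completes the induction. In particular,
$d_K+\|g_K\|+\|\Lambda_K\|\le C\nu_K$.

It remains to bound the length of the path after time $K$. Let $\varsigma\in(0,1]$
be the smallest positive eigenvalue of $\tau A^\top A$. We have
$g_{k+1}=(I-\tau A^\top A)g_k-\tau A^\top Ae_k$, and $g_k$ lies in the range of
$A^\top$. Hence $\|g_{k+1}\|\le(1-\varsigma)\|g_k\|+\|\Lambda_k\|$. The sums
$S_g=\sum_{k\ge K}\|g_k\|$ and $S_\Lambda=\sum_{k\ge K}\|\Lambda_k\|$ are finite by
\eqref{geom}, and they satisfy
\[
\varsigma S_g\le\|g_K\|+S_\Lambda,\qquad
\alpha S_\Lambda\le\|\Lambda_K\|+|\kappa|S_g .
\]
If $|\kappa|\le\varsigma\alpha/2$, we deduce that
$\|x^\infty-\xtrue\|\le d_K+S_g+S_\Lambda\le C\nu_K/\alpha$. Finally,
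$\nu_K\le2\tau\ell\exp(-\gamma\alpha/(2B|\kappa|))$.
\end{proof}

\subsection{Lower bound on the error}
The next example satisfies Assumption \ref{ass:bp}. It shows that recovery can be
inexact for every positive gain, even if the algorithm starts at $\xtrue$. Negative
gains are covered by replacing $\xtrue$ with $-\xtrue$.

\begin{proposition}\label{pr:lower}
Let $A=(1,-\frac12)$, $x(0)=\xtrue=(-1,0)^\top$, $\tau=\|A\|^{-2}=\frac45$ and
$0<\kappa<\alpha<1$. For all sufficiently small $\ell>0$, both entries of $x^\infty$
are nonzero, and
\[
x^\infty_2\ge\frac8{25}\,\frac\ell\alpha\,(1-\alpha)^{\lceil5/(2\kappa)\rceil}.
\]
\end{proposition}
\begin{proof}
By \eqref{geom}, the path has length $O(\ell)$. So $x_{k,1}\le-\frac12$ for all $k$
if $\ell$ is small. Let $t_k=Ax_k-y$ and
$\eta_k=\kappa\tau\sum_{l=0}^{k-1}\rho^{k-1-l}t_l$. Then
\[
g_k=\tau t_kA^\top,\qquad
\Lambda_k=\big(\nu_k+\eta_k,\ \nu_k-\tfrac12\eta_k\big)^\top,\qquad
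t_{k+1}=-Ae_k=\nu_k+\eta_k+\tfrac12e_{k,2}.
\]
Suppose that $t_0,\dots,t_k\ge0$ and $x_{k,2}\ge0$, which is true for $k=0$. The
second coordinate is thresholded from the value $x_{k,2}+\tau t_k/2\ge0$. Hence
$x_{k+1,2}\ge0$, and $e_{k,2}$ lies between $0$ and $\Lambda_{k,2}$. In particular
$e_{k,2}\ge-\eta_k/2$, so $t_{k+1}\ge\nu_k$. By induction, this holds for all $k$.

It follows that $\eta_k\ge\kappa\tau(k-1)\nu_k$. Thus $\Lambda_{k,2}\le0$ for
$k>K:=\lceil5/(2\kappa)\rceil$. For these $k$, we have $e_{k,2}\le0$ and
$x_{k+1,2}\ge x_{k,2}+\tau\nu_{k-1}/2$. Summing gives
$x_2^\infty\ge\tau\nu_K/(2\alpha)$, which is the claimed bound.
\end{proof}

\begin{remark}
Since $1-\alpha\ge e^{-2\alpha}$ for $\alpha\le\frac12$, the bound in Theorem
\ref{th:sparse} is optimal up to the values of $c$ and $C$. The ratio
$\alpha/\kappa$ is $20$ in the underdetermined experiment of \cite{cer25}, so an
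exponentially small error is consistent with the accurate recovery reported there.
We have not evaluated $c$ and $C$ for those instances.
\end{remark}

\section{Conclusions}\label{sec:C}
I-ISTA minimizes every smooth convex function with a minimizer exactly when
\eqref{region} holds, and restricting to strongly convex quadratics does not enlarge
this region. For stepsizes up to $2/(\mu+\beta)$, scalar quadratics also determine
the worst-case rate. In underdetermined problems, the controller removes the residual
exactly, while the distance to the sparse solution is exponentially small in
$\alpha/|\kappa|$ for small $\alpha$, but need not vanish.

Two questions are not settled here. For convex functions outside the classes in
Theorem \ref{th:region}(ii)--(iii), we prove that the values converge, but we do not
exclude $\|x(k)\|\to\infty$. When $\tau>2/(\mu+\beta)$ and $\rstar<\sqrt{1-\alpha}$,
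we only locate the worst-case rate in $[\rstar,\sqrt{1-\alpha}]$.

\end{document}
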